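# Causal Inference from a Single Auction with Strategic Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munro (2026) estimates the Global Treatment Effect at rate $n^{-1/2}$ from one auction with $n$ bidders, provided that bids do not react to the treatment of others. We ask what is possible when they do. We study multi-unit auctions with unit demand, smoothly distributed independent private values, a randomized treatment that moves the price, and exact equilibrium bidding. With fixed supply the effect is identified, but no estimator is uniformly consistent from one market, even for pricing rules exponentially close to the truthful one. Under pay-as-bid pricing we find the minimax rate: $T$ fixed-supply markets suffice if and only if $T/n\to\infty$. A coarse lottery over supply, run with vanishing probability, reverses the conclusion. One pay-as-bid market then reveals every value to within $O_p(n^{-2/3}\sqrt{\log n})$, and the effect can be estimated with asymptotic variance strictly below the efficiency bound for truthful bids. When the treatment probability is treated as unknown, no regular estimator does better in any mechanism whose rules and strategies ignore treatment.

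## 1 Introduction

A bidder who expects stronger rivals will usually bid differently. An experiment that treats half of a market then records bids that nobody would submit if the whole market were treated. This complicates estimation of the Global Treatment Effect (GTE), which compares the all-treated market with the all-control market.

Munro (2026) shows how to estimate the GTE from one market when this reaction is absent, as in a uniform-price auction with unit demand. His estimator converges at rate $n^{-1/2}$ and attains a semi-parametric efficiency bound $\sigma^2$, and his policy learning method has regret of order $n^{-1/2}$. The key condition, his Assumption 2(i), is that reports are invariant to the treatment rule. He leaves mechanisms with strategic behavior open.

One might expect that it is enough to invert the bidders' first-order conditions and proceed as before. One might also expect truthful bids to be the best possible data. We show that both expectations are wrong. We keep the bidders and the estimand of Munro's auction example, with a randomized treatment and no covariates, and change only the auction rules. Throughout, value distributions are smooth and bidders play an exact equilibrium.

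Our first result is a lower bound. Suppose that the seller always serves a positive fraction of bidders and that payments put some weight on a winner's own bid, even a weight as small as $\exp(-cn)$. If the GTE depends on the values in that top fraction, the worst-case error from $T$ markets is at least of order $T^{-1/2}$, however large each market is. With fixed supply, this holds near every population in which the treatment moves the price. For bidder surplus, regret obeys the same bound near suitable populations.

Our second result is a sharp rate under pay-as-bid pricing, for a treatment that moves the price and a family of supply distributions that includes fixed supply. With fixed supply the minimax error is of order $\min\{1,\sqrt{n/T}+(nT)^{-2/5}\}$. Within the family, one market is enough exactly when the standard deviation of supply is much larger than $n^{3/4}$ units, and the rate $n^{-1/2}$ is never reached.

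Our third result is a construction. With vanishing probability, a pay-as-bid seller replaces the usual supply by a draw from about $n^{1/3}$ evenly spaced quantities. Equilibrium bids then form a staircase whose heights encode population quantiles of the value distribution. We use them to estimate the GTE with asymptotic variance
$$\sigma_*^2=\sigma^2-\operatorname{Var}(\mathbb E[\psi\mid V]),$$
where $\psi$ is Munro's influence function and $V$ is a bidder's value. The gain is strict whenever the treatment moves the price. With the treatment probability treated as unknown, $\sigma_*^2$ is the lowest variance of any regular estimator in any treatment-blind mechanism.

### 1.1 Related Work

Guerre, Perrigne and Vuong (2000) introduced the inversion of first-order conditions that we use for identification, and derived non-parametric rates for many auctions of fixed size. Cassola, Hortaçsu and Kastl (2013) estimate values from one large discriminatory auction with uncertain supply. Menzel and Morganti (2013) obtain rates that worsen with the number of bidders when only an order statistic is recorded. In our setting every bid is recorded.

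The closest work is Chawla, Hartline and Nekipelov (2017). They estimate the revenue of one rank-based auction from $N$ equilibrium bids in another, with error $N^{-1/2}$ times a factor that depends on $n$ and the two allocation rules. We borrow their formulation in terms of ranks, and their idea that a rarely run auction can make bids informative. Our target is the effect of a bidder-side treatment, and our main case is $N=n$. The shape of the lottery then matters: a uniform lottery cannot give error below order $n^{-2/5}$, while a coarse one improves on truthful data.

It is known that winning bids flatten in large discriminatory auctions (Swinkels, 2001; Jackson and Kremer, 2006). This does not settle the statistical question, since bids remain strictly increasing in values at every $n$. Anderson and Holmberg (2023) study equilibrium with unit demand and uncertain supply. Artemov, Che and He (2023) show that nearly costless mistakes can distort counterfactuals in matching markets, whereas our bidders make no mistakes.

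Three other ideas lie behind the construction. Equilibrium bids can permit faster than root-$n$ estimation in parametric auction models (Donald and Paarsch, 2002; Hirano and Porter, 2003). A seller can elicit a distribution that bidders know (Caillaud and Robert, 2005). Known marginal distributions lower efficiency bounds (Bickel, Ritov and Wellner, 1991).

## 2 Identification with Strategic Bidders

### 2.1 The Global Treatment Effect

There are $n$ i.i.d. bidders, each wanting one unit of a good. A bidder has potential private values $V(1),V(0)$ and an independent treatment $W\sim\text{Bernoulli}(e)$. Let $Q$ be the quantile function of $V=V(W)$, and call $U=Q^{-1}(V)$ the bidder's *rank*. Let $r(u)=\Pr(W=1\mid U=u)$. We describe a population by $P=(Q,r)$.

**Assumption 1. Regularity.** $Q\in C^2[0,1]$ with $Q>0$ and $Q'>0$, and $r\in C^1[0,1]$ with $0<r<1$.

This is the smoothness that Munro uses for his auction example. Write
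$$r_1=r,\qquad r_0=1-r,\qquad R_w(u)=\int_0^u r_w,\qquad H_w=R_w/R_w(1).$$
Then $H_w$ is the distribution of ranks in arm $w$. Every pair $(Q,r)$ arises from a randomized trial, with $e=R_1(1)$.

Fix a capacity $s\in(0,1)$, with $sn$ an integer. In the continuum market where everyone has treatment $w$, the price is $p_w=Q(u_w)$, where $H_w(u_w)=1-s$. We consider two outcomes: revenue, $y_w=sp_w$, and bidder surplus, $y_w=\mathbb E(V(w)-p_w)^+$. The GTE is
$$\tau^*=y_1-y_0=\int Q\,d\Psi. \tag{1}$$
The signed measure $\Psi$ depends only on $r$. For revenue, $\Psi=s(\delta_{u_1}-\delta_{u_0})$, where $\delta_u$ is a point mass. For surplus,
$$\Psi=\mathbb 1_{(u_1,1]}\,dH_1-\mathbb 1_{(u_0,1]}\,dH_0-s(\delta_{u_1}-\delta_{u_0}).$$
Results apply to both outcomes unless stated otherwise.

Since $eH_1(u)+(1-e)H_0(u)=u$, a treatment with $p_1\ne p_0$ has
$$u^+:=\max(u_0,u_1)>1-s. \tag{2}$$
Thus one counterfactual price is set by bidders who win comfortably in the observed market.

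**Example 1. A linear market.** Let $s=1/2$, $Q(u)=1+u$ and $r(u)=(1+2u)/4$. Then $e=1/2$, $u_0=(3-\sqrt5)/2\approx0.38$ and $u_1=1-u_0$.

### 2.2 Equilibrium Bids

The seller announces a distribution for the supply $K\in\{1,\dots,n-1\}$, collects bids, and draws $K$ independently. The $K$ highest bids win. A winner pays $\lambda$ times her own bid plus $1-\lambda$ times the highest losing bid.

The uniform-price auction is $\lambda=0$ and the pay-as-bid auction is $\lambda=1$. If values are at most $\bar v$, bidding one's value is always within $\lambda\bar v$ of a best response. We take $\lambda\in(0,1]$.

Let $Z$ be the $K$th highest rank among a bidder's $n-1$ rivals. Given $K=k$, it has distribution $\text{Beta}(n-k,k)$. Let $G$ be the unconditional distribution function of $Z$, which is known, and put $\xi=G^{1/\lambda}$.

**Assumption 2. Equilibrium.** Bidders know $Q$ and the auction rules, and bid $B_i=b(U_i)$, where
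$$b(u)=\frac1{\xi(u)}\int_0^uQ\,d\xi. \tag{3}$$

**Proposition 1.** *Under Assumption 1, (3) is a strictly increasing symmetric Bayes–Nash equilibrium. Under Assumptions 1–2, the distribution of $(B,W)$ point identifies $\tau^*$, for every $n\ge2$, every supply distribution and every $\lambda\in(0,1]$.*

We maintain both assumptions. Bids violate policy invariance because $Q$ changes with the treatment rule.

## 3 Limits on Estimation

The analyst observes all bids, treatments and realized supplies in $T$ independent markets with the same rules and population. Let $N=nT$.

Our lower bounds are local. Fix a population $P^\circ=(Q^\circ,r^\circ)$, with measure $\Psi^\circ$, and let
$$\mathcal P=\{(Q,r):\|Q-Q^\circ\|_{C^2}+\|r-r^\circ\|_{C^1}\le\rho\}.$$
Here $\rho>0$ is any number below the minimum values of $Q^\circ$, $(Q^\circ)'$, $r^\circ$ and $1-r^\circ$. The minimax risk is
$$\mathcal R=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E_P|\hat\tau-\tau^*(P)|.$$
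Constants may depend on $P^\circ$, $\rho$ and $s$.

### 3.1 Auctions with Guaranteed Supply

**Theorem 2.** *Let $\underline s\in(0,1)$, and suppose that $\Psi^\circ$ is not the zero measure on $(1-\underline s,1)$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $T\ge1$, all $\lambda\in[\exp(-cn),1]$ and all supply distributions with $K\ge\underline sn$.*

*There are $P_+,P_-\in\mathcal P$ whose data distributions are within total variation distance $1/2$, with $\tau^*(P_\pm)=\tau^*(P^\circ)\pm\Delta$ and $\Delta\ge c/\sqrt T$. In particular, $\mathcal R\ge c/(2\sqrt T)$.*

With fixed supply $K=sn$, the condition on $\Psi^\circ$ holds whenever $p_1\ne p_0$, by (2). For surplus, it holds for every $\underline s>0$ as soon as $r^\circ(1)\ne e$. The theorem shows that approximate strategy-proofness cannot replace policy invariance, even with an exponentially small error.

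For intuition, take fixed supply and $\lambda=1$. Above rank $1-s$, the gap $b(1)-b(u)$ is roughly the bidder's markup times a known function whose logarithm has slope of order $n$. Changing the markup by a constant factor therefore looks like shifting the rank by order $1/n$. A bidder's position in the sample locates her rank only to order $n^{-1/2}$.

**Corollary 3.** *In Theorem 2, suppose also that $\tau^*(P^\circ)=0$. Any rule for choosing between treating everyone and treating nobody has worst-case expected regret at least $c/(4\sqrt T)$ on $\mathcal P$.*

Such populations exist for surplus. Take $Q^\circ(u)=1+u$ and $r^\circ=1/2+\chi$, where $\chi\neq0$ is small, smooth, supported in $(1-\min(s,\underline s),1)$, and satisfies $\int\chi=\int u\chi=0$. Then $d\Psi^\circ=4\chi\,du$ and $\tau^*(P^\circ)=0$.

### 3.2 Sharp Rates with Uncertain Supply

We next ask how much supply uncertainty is needed. Choose $2\le m\le n$ with $sm$ an integer. Start a Pólya urn with $m$ balls, of which $sm$ are red, and run it until it holds $n$ balls. Let $K$ be the number of red balls. This beta-binomial distribution has
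$$\mathbb EK=sn,\qquad \operatorname{Var}K=s(1-s)\frac{n(n-m)}{m+1}.$$
We call it the *Pólya design*. The case $m=n$ is fixed supply.

**Theorem 4.** *Let $\lambda=1$, and suppose that $p_1\ne p_0$ at $P^\circ$. There are $c,C>0$ and $n_0$ such that, for $n\ge n_0$:*

*(i) For every Pólya design and every $T\ge1$,*
$$c\min\Big\{1,\frac m{\sqrt N}+N^{-2/5}\Big\}\le\mathcal R\le C\min\Big\{1,\frac m{\sqrt N}+N^{-2/5}\Big\}.$$

*(ii) Let $T=1$. Suppose that $K=sn$ with probability $1-\epsilon_n$ and is otherwise uniform on $\{1,\dots,n-1\}$, where $\exp(-n^{1/4})\le\epsilon_n\le1/2$. Then $\mathcal R\ge cn^{-2/5}$.*

With fixed supply, uniform consistency therefore holds exactly when $T/n\to\infty$. In a single market with a Pólya design, it holds exactly when $m=o(\sqrt n)$, or equivalently when $\operatorname{sd}(K)/n^{3/4}\to\infty$. None of these designs gives the rate $n^{-1/2}$ from one market.

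## 4 Efficient Estimation through a Supply Lottery

### 4.1 Recovering Values

Let $\lambda=1$, $T=1$ and $h=\lceil n^{2/3}\rceil/n$. Let $t_1<\dots<t_L$ be the points of $(1-s)+h\mathbb Z$ in $[h,1-h]$, with $t_{l_0}=1-s$. The *coarse lottery* sets $K=n(1-t_l)$ with probability $\pi_l$, where
$$\pi_{l_0}=1-\epsilon_n,\qquad \pi_l=\frac{\epsilon_n}{L-1}\quad(l\ne l_0),\qquad \exp(-n^{1/4})\le\epsilon_n\le\tfrac12 .$$
Write $\Pi_l=\pi_1+\dots+\pi_l$.

A bidder midway between $t_l$ and $t_{l+1}$ is almost sure which draws she wins. Her bid is then a weighted average of the expected prices in those draws, and hardly depends on her exact rank. Sampling error in ranks therefore does not affect what we learn from it. With sorted bids $B_{(1)}\le\dots\le B_{(n)}$ and empirical bid distribution $\hat F$, we proceed in three steps.

(i) *Value distribution.* Set $\hat S_0=0$ and
$$\hat S_l=\Pi_lB_{(\lceil n(t_l+h/2)\rceil)},\qquad \hat\mu_l=(\hat S_l-\hat S_{l-1})/\pi_l.$$
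Let $\hat Q$ interpolate the points $(t_l,\hat\mu_l)$ linearly, with the end segments extended to $0$ and $1$.

(ii) *Reference bids.* Let $z_l$ be the $\text{Beta}(nt_l,n-nt_l)$ distribution function at $t_l$. For $l\notin\{1,l_0\}$, set
$$\hat\beta_l=\frac{\hat S_{l-1}+z_l\pi_l\hat\mu_l}{\Pi_{l-1}+z_l\pi_l}.$$

(iii) *Individual values.* For bidder $i$, choose $l\notin\{1,l_0\}$ with $t_l$ nearest to $\hat F(B_i)$. Set $\hat U_i=t_l+\hat F(B_i)-\hat F(\hat\beta_l)$, clipped to $[0,1]$, and $\hat V_i=\hat Q(\hat U_i)$.

**Theorem 5.** *In a pay-as-bid auction with the coarse lottery, there are $C$ and $n_0$ such that, for $n\ge n_0$ and every $P\in\mathcal P$, with probability at least $1-1/n$,*
$$\|\hat Q-Q\|_\infty\le Cn^{-2/3},\qquad \max_i\big(|\hat U_i-U_i|+|\hat V_i-V_i|\big)\le Cn^{-2/3}\sqrt{\log n}.$$

Truthful bids would reveal each $V_i$ exactly, but would reveal $Q$ only to order $n^{-1/2}$. Strategic bids carry more information because bidders use their knowledge of $Q$ to form them.

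### 4.2 The Efficiency Bound across Mechanisms

Let $f_w$ be the density of $V(w)$. Munro's externality-adjusted outcome, once centered, is
$$q_w(v)=\begin{cases}\dfrac{s}{f_w(p_w)}\big(\mathbb 1(v\ge p_w)-s\big)&\text{for revenue},\\[2mm] (v-p_w)^+-y_w-\dfrac{s}{f_w(p_w)}\big(\mathbb 1(v\ge p_w)-s\big)&\text{for surplus}.\end{cases}$$
His Corollary 4 gives the efficiency bound $\sigma^2=\mathbb E\psi^2$ for truthful bids, where
$$\psi=\frac We\,q_1(V)-\frac{1-W}{1-e}\,q_0(V).$$

Our estimator also runs a re-weighted auction. Its weights use the fact that ranks are uniform. Split $[0,1]$ into $M=\lceil\log n\rceil$ equal bins, and give bidder $i$ weight $1/(Mn_i)$, where $n_i$ counts the estimated ranks in her bin. Let $\hat R_w(t)$ be the total weight of bidders with $W_i=w$ and $\hat U_i\le t$.

Put $\hat H_w=\hat R_w/\hat R_w(1)$ and $\hat u_w=\hat H_w^{-1}(1-s)$. Define $\hat\tau=\hat y_1-\hat y_0$, where
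$$\hat y_w=s\hat Q(\hat u_w)\quad\text{for revenue},\qquad \hat y_w=\int\big(\hat Q-\hat Q(\hat u_w)\big)^+d\hat H_w\quad\text{for surplus}.$$
Set $\hat\tau=0$ if an arm is empty.

To compare mechanisms we need two definitions. A mechanism, together with the bidders' strategies, is *treatment-blind* if everything the analyst sees besides $(W_i)_{i\le n}$ is a function of $(V_i)_{i\le n}$ and independent noise. This function may depend on $n$ and $Q$, but not on $r$. All the auctions above are treatment-blind, as is the truthful one.

An estimator is *regular* at $P$ if $\sqrt n(\hat\tau-\tau^*(P_n))$ has the same limit law along every sequence
$$P_n=(Q+\eta/\sqrt n,\ r+\chi/\sqrt n),\qquad \eta\in C^2[0,1],\ \chi\in C^1[0,1]. \tag{4}$$
As in Munro's model, this treats $e$ as unknown.

**Theorem 6.** *Let $P$ satisfy Assumption 1, and let $\sigma_*^2=\sigma^2-\operatorname{Var}(\mathbb E[\psi\mid V])$.*

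*(i) In a single pay-as-bid auction with the coarse lottery, $\hat\tau$ is regular at $P$ and $\sqrt n(\hat\tau-\tau^*)\to_D N(0,\sigma_*^2)$.*

*(ii) If $p_1\ne p_0$, then $\sigma_*^2<\sigma^2$.*

*(iii) In any sequence of treatment-blind mechanisms with $n$ bidders, the limit law of an estimator that is regular at $P$ is the convolution of $N(0,\sigma_*^2)$ with another distribution.*

**A linear market (continued).** For revenue, $|\psi|$ is constant. Given $U$, its sign depends on $W$ only outside $[u_0,u_1]$. Hence $\sigma_*^2/\sigma^2=8\int_0^{u_0}r(1-r)\approx0.68$. With fixed supply, one pay-as-bid market admits no uniformly consistent estimator near this population. With the lottery, it gives a variance about 32% below the bound for a truthful auction.

## 5 Finite-Market Counterfactuals

A policymaker may care most about the $n$ bidders at hand. Let $\bar\tau$ be the difference in their average outcome between an all-treated and an all-control auction. Both auctions use the same draw of $K$, and each is played according to its own equilibrium (3).

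**Proposition 7.** *For $\lambda=1$ and any supply distribution, uniformly over $\mathcal P$,*
$$\mathbb E|\bar\tau-\tau^*|\le C\big(n^{-1/2}+\mathbb E|K/n-s|\big).$$

So with fixed supply and $p_1\ne p_0$, one pay-as-bid market does not allow uniformly consistent estimation of $\bar\tau$ either. With the coarse lottery and $\epsilon_n=O(n^{-1/2})$, we have $\hat\tau-\bar\tau=O_p(n^{-1/2})$.

## 6 Discussion

Munro's single-market guarantees do not extend to nearly truthful auctions in general. They are also not the best that a designed market can offer, and Theorem 6 gives the exact room for improvement among treatment-blind mechanisms.

The negative results continue to hold if bids are rounded or recorded with independent noise, since this only removes information. The positive results rely on exact equilibrium play and exactly recorded bids. In particular, step (i) divides by $\pi_l$, so a rarer lottery demands more precise bids. We have not studied bidding errors, confounded treatments or multiple goods.

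## Appendix A: Proofs of Main Results

### A.1 Notation

Positive constants $c,C$ may change between lines. They do not depend on $n$, $T$, $m$, $\lambda$, the supply distribution or the member of $\mathcal P$. Values are at most $\bar v$ on $\mathcal P$. Write $g=G'$ and $\Lambda=-\xi''/\xi'$.

For $0<a_0<a_1<a_2<1$, $I=[a_1,a_2]$ and $c_0>0$, we use the condition
$$\xi(a_0)\ge c_0,\qquad \sup_I\xi'\le1/c_0. \tag{5}$$

We also use the two-point bound. If two data distributions are within total variation distance $1/2$, the error probabilities of any test between them sum to at least $1/2$. If their estimands differ by $2\Delta$, any estimator has expected error at least $\Delta/2$ under one of them. Lemmas 8 and 9 are proved in Appendix B.

### A.2 Proof of Proposition 1

Integrating (3) by parts and differentiating it give
$$Q(u)-b(u)=\frac1{\xi(u)}\int_0^uQ'\xi>0,\qquad b'=(Q-b)\frac{\xi'}{\xi}=(Q-b)\frac{g}{\lambda G}. \tag{6}$$
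So $b$ is strictly increasing. A bidder of rank $u$ who bids $b(z)$ earns
$$G(z)\big(Q(u)-\lambda b(z)\big)-(1-\lambda)\int_0^zb\,dG.$$
By (6), the derivative in $z$ is $g(z)(Q(u)-Q(z))$, so $z=u$ is optimal. Bids outside the range of $b$ do no better than its endpoints.

The function $b$ is the quantile function of $B$, and is therefore identified. So are $Q=b+\lambda Gb'/g$ and $r(u)=\Pr(W=1\mid B=b(u))$. Now apply (1). ∎

### A.3 Proof of Theorem 2 and Corollary 3

Take $a_0,a_1,a_2$ from Lemma 9 with $a=1-\underline s$. We check its conditions with $m=n$, for $n$ large.

Let $g_k$ be the $\text{Beta}(n-k,k)$ density and
$$\ell_k(u)=-\frac{g_k'(u)}{g_k(u)}=\frac{k-1}{1-u}-\frac{n-k-1}{u}=\frac{k-1-(n-2)(1-u)}{u(1-u)}.$$
For $k\ge\underline sn$ and $u\in[a_0,a_2]$, we have $cn\le\ell_k\le Cn$ and $0\le\ell_k'\le Cn$.

Let $\mathbb E_u$ and $\operatorname{Var}_u$ refer to weights on $k$ proportional to $\Pr(K=k)g_k(u)$. Then $\Lambda_1=-g'/g$ satisfies
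$$\Lambda_1=\mathbb E_u\ell_k\in[cn,Cn],\qquad \Lambda_1'=\mathbb E_u\ell_k'-\operatorname{Var}_u\ell_k\in[-Cn^2,Cn].$$
It follows that $\int_I|\Lambda_1'|=2\int_I(\Lambda_1')^+-\int_I\Lambda_1'\le Cn$, and hence $\int_I(\Lambda_1')^2\le Cn^3$.

Since $1-a_0<\underline s$, Hoeffding's inequality gives
$$1-G(a_0)\le\Pr\big(\text{Bin}(n-1,1-a_0)\ge\underline sn\big)\le\exp(-c_1n).$$
As $g$ decreases on $[a_0,a_2]$, also $g\le C\exp(-c_1n)$ on $I$.

Now let $\lambda\ge\exp(-c_1n/2)$. Then $\xi(a_0)\ge1-(1-G(a_0))/\lambda\ge1/2$, and $\xi'\le g/\lambda\le1$ on $I$. This is (5). Moreover
$$\Lambda=\Lambda_1-(1/\lambda-1)\,g/G,$$
and the last term and its derivative are $O(n\exp(-c_1n/2))$ on $I$. Thus $cn\le\Lambda\le Cn$ on $I$ and $\|\Lambda'\|_{L_2(I)}\le Cn^{3/2}$.

Lemma 9 gives $\Delta\ge c\min\{1,\sqrt{n/N}\}=c/\sqrt T$, and the two-point bound gives the risk bound.

For the corollary, the best policy differs between $P_+$ and $P_-$, and a wrong choice costs $\Delta$. Under one of the two populations, the choice is wrong with probability at least $1/4$. ∎

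### A.4 Proof of Theorem 4

Under the Pólya design, $G$ is the $\text{Beta}(m-sm,sm)$ distribution. Indeed, this is the law of the urn's limiting share of non-red balls. Given the urn at size $n$, the same limit has law $\text{Beta}(n-K,K)$.

**Lower bound of order $m/\sqrt N$.** This $G$ is also the one for $m$ bidders and fixed supply $sm$. For large $m$, the calculations of A.3 apply with $m$ in place of $n$ and no variance term. They give (5), $cm\le\Lambda\le Cm$ and $|\Lambda'|\le Cm$ on $I$. By (2), Lemma 9 applies with $a=1-s$. It yields $\mathcal R\ge c\min\{1,m/\sqrt N\}$ for $m\ge m_0$.

**Lower bound of order $N^{-2/5}$.** Let $h=N^{-1/5}$, and suppose that $m\le1/h$. Choose $1-s<a_0<a_1<u^+<a_2<1$. Condition (5) holds for large $m$ as above, and for the finitely many other $m$ after reducing $c_0$. On $I$,
$$|\Lambda|+|\Lambda'|+|\Lambda''|\le C/h. \tag{7}$$

Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=0$ and $\chi'(0)=1$. For $\theta>0$, set
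$$A(u)=\theta h^3\chi\big((u-u^+)/h\big),\qquad \eta=A'-\Lambda A.$$
Then $\eta\xi'=(A\xi')'$. So $\int\eta\,d\xi=0$, and $A$ is the function in Lemma 8. By (7),
$$\|\eta\|_{C^2}\le C\theta,\qquad \|\eta\|_\infty\le C\theta h^2,\qquad \eta(u^+)=\theta h^2,\qquad \|A'\|_2^2\le C\theta^2/N.$$

On the support of $\eta$, the measure $\Psi^\circ$ consists of an atom of size $s$ at $u^+$ and a bounded density. Hence $|\int\eta\,d\Psi^\circ|\ge s\theta h^2-C\theta h^3$. For a small fixed $\theta$, Lemma 8 and the two-point bound give $\mathcal R\ge cN^{-2/5}$.

These bounds cover all cases of (i). The first dominates when $m>N^{1/5}$, and the second dominates when $m<m_0$.

In (ii), $g=\epsilon_n+(1-\epsilon_n)g_{sn}$. On $I$, the density $g_{sn}$ and its first three derivatives are $O(\exp(-cn))=o(\epsilon_n)$. So (5) and (7) hold, and the second argument applies unchanged.

**Upper bound.** *Step 1: the bid function.* Let $d(u)=\min(u,1-u)$. We have $|g'/g|\le m/d$. For $t\le u$ we also have $g(t)\ge g(u)(t/u)^{m-1}$. This gives $g(u)/G(u)\le m/u$, and so $G(t)\ge G(u)(t/u)^m$.

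It follows that $S(u):=\int_0^uQ'G\ge cuG(u)/m$. By (6), $b'=gS/G^2$. Therefore
$$b'\le Cm/d,\qquad |(\log b')'|\le Cm/d. \tag{8}$$

*Step 2: estimating $Q$.* Split the data into two samples of size $N_1=\lfloor N/2\rfloor$. In the first, the sorted bids are $B_{(j)}=b(U_{(j)})$. Let $x_j=j/(N_1+1)$. For $i<k$, (3) gives
$$\bar Q_{ik}:=\frac{\int_{x_i}^{x_k}Q\,dG}{G(x_k)-G(x_i)}=b(x_i)+\frac{b(x_k)-b(x_i)}{1-G(x_i)/G(x_k)}. \tag{9}$$
Let $\tilde Q_{ik}$ be the right side with $B_{(i)},B_{(k)}$ in place of $b(x_i),b(x_k)$, clipped to $[0,\bar v]$.

Fix $j$, and write $d=d(x_j)$. If $(N_1+1)d<4$, set $\tilde Q_j=0$. Otherwise let
$$l=\big\lfloor(N_1+1)\min(N_1^{-1/5},d/4)\big\rfloor,\qquad h_j=l/(N_1+1).$$
Consider the two windows $(i,k)=(j-l,j)$ and $(j,j+l)$. Choose convex weights under which the centers of mass of $G$ on the two windows average to $x_j$. Let $\tilde Q_j$ combine the two $\tilde Q_{ik}$ with these weights. The same combination of the $\bar Q_{ik}$ is $Q(x_j)+O(h_j^2)$.

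To bound the noise, define
$$\zeta=\max_{i\in\{j-l,j,j+l\}}|U_{(i)}-x_i|,\qquad Y=\frac{m\zeta}d+\max_{(i,k)}\Big|\frac{U_{(k)}-U_{(i)}}{h_j}-1\Big|.$$
Uniform order statistics and their spacings have beta distributions. Their variances give $\mathbb EY\le C\big(m/\sqrt{Nd}+1/\sqrt{Nh_j}\big)$.

Suppose that $Y\le1/4$. All points involved are then within $d/2$ of $x_j$. The affine map from $[x_i,x_k]$ onto $[U_{(i)},U_{(k)}]$ moves each point by at most $\zeta$. Changing variables in $\int b'$ and using (8),
$$\frac{B_{(k)}-B_{(i)}}{b(x_k)-b(x_i)}=1+O(Y),\qquad B_{(i)}-b(x_i)=O(Y).$$
The last fraction in (9) lies in $[0,\bar v]$, so $|\tilde Q_{ik}-\bar Q_{ik}|\le CY$. If $Y>1/4$, the same bound holds by clipping. We conclude that
$$\mathbb E|\tilde Q_j-Q(x_j)|\le C\Big(N^{-2/5}+\frac m{\sqrt{N\,d(x_j)}}\Big). \tag{10}$$
This also holds trivially when $(N_1+1)d<4$.

*Step 3: estimating $\tau^*$.* In the second sample, assign the value $\tilde Q_j$ to the bidder with the $j$th lowest bid. In each arm, call the bidder at the empirical $(1-s)$ quantile of bids marginal. Estimate revenue by $s$ times her assigned value. Estimate surplus by summing, over higher bidders in the arm, their assigned value minus hers, and dividing by the arm size. Clip the difference between arms to $[-\bar v,\bar v]$.

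If true values were assigned, the expected error would be $O(N^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Assigning $Q(x_j)$ instead adds $O(N^{-1/2})$, again by DKW.

Outside an event of probability $C\exp(-cN)$, both arms have at least $cN$ members and both marginal bidders have $d(x_j)\ge c$. The two samples are independent and $\sum_jd(x_j)^{-1/2}\le CN$. By (10), assigning $\tilde Q_j$ therefore adds at most $C(N^{-2/5}+m/\sqrt N)$. Clipping also bounds the error by a constant. ∎

### A.5 Proof of Theorem 5

Let $n$ be large and $\delta_n=n^{-2/3}\sqrt{\log n}$. Let $\Gamma$ be the empirical distribution function of the ranks, and $\alpha(u)=\Gamma(u)-u$. With probability at least $1-1/n$,
$$\|\alpha\|_\infty\le h/8,\qquad \sup_{|u-u'|\le4h}|\alpha(u)-\alpha(u')|\le C\delta_n. \tag{11}$$
The first bound is DKW. The second follows from Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$. We work on this event, which depends only on the ranks.

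Call a quantity *negligible* if it is $O(\exp(-cn^{1/3}))$ for some $c>0$, uniformly in all indices. Since $\pi_l\ge\exp(-n^{1/4})/n$, a negligible quantity remains so after division by $\pi_l$.

Let $G_l$ be the $\text{Beta}(nt_l,n-nt_l)$ distribution function. It has mean $t_l$ and standard deviation $\sigma_l\le n^{-1/2}$. Hence
$$\mu_l:=\int Q\,dG_l=Q(t_l)+O(1/n).$$
Put $S_l=\sum_{j\le l}\pi_j\mu_j$. Since $G_l(u)=\Pr(\text{Bin}(n-1,u)\ge nt_l)$, Hoeffding's inequality shows that $G_l(u)-\mathbb 1(u>t_l)$ is negligible when $|u-t_l|\ge h/4$. Finally, (3) gives, for every $y$,
$$G(u)\big(b(u)-y\big)=\sum_j\pi_j\int_0^u(Q-y)\,dG_j. \tag{12}$$

*Step (i).* By (11), the bid used in $\hat S_l$ has a rank $u\in[t_l+h/4,t_l+3h/4]$. Taking $y=b(u)$ in (12) shows that $\hat S_l-S_l$ is negligible. So is $\hat\mu_l-\mu_l$. Linear interpolation, and extrapolation over a distance of at most $2h$, then give $\|\hat Q-Q\|_\infty\le Ch^2$.

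*Step (ii).* Fix $l\notin\{1,l_0\}$. Define $\beta_l$ like $\hat\beta_l$, using $S_{l-1}$ and $\mu_l$. Their difference is negligible. Since $\pi_l=\pi_1\le\Pi_{l-1}$,
$$\mu_l-\beta_l=\frac{\sum_{j<l}\pi_j(\mu_l-\mu_j)}{\Pi_{l-1}+z_l\pi_l}\ge ch.$$
By definition, $S_{l-1}-\Pi_{l-1}\beta_l=-z_l\pi_l(\mu_l-\beta_l)$. So for $|u-t_l|\le h/2$, (12) gives, up to a negligible error,
$$\frac{G(u)}{\pi_l}\big(b(u)-\hat\beta_l\big)=\big(G_l(u)-z_l\big)(\mu_l-\beta_l)+\int_0^u(Q-\mu_l)\,dG_l. \tag{13}$$
The last integral is at most $C\sigma_l\le Cn^{-1/2}$ in absolute value.

A log-concave density with standard deviation $\sigma$ is at least $c/\sigma$ within $\sigma/9$ of its mean, for a universal $c$ (Lovász and Vempala, 2007, Theorem 5.14). The density of $G_l$ is log-concave. Thus at $u=t_l\pm C_1n^{-1/6}\sigma_l$, the first term on the right of (13) has sign $\pm$ and size at least $cC_1n^{-1/6}h\ge cC_1n^{-1/2}$.

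For a large fixed $C_1$ this term dominates. By continuity, $\hat\beta_l=b(t_l')$ for some $t_l'$ with $|t_l'-t_l|\le C_1n^{-2/3}$.

*Step (iii).* We have $\hat F(B_i)=\Gamma(U_i)$ and $\hat F(\hat\beta_l)=\Gamma(t_l')$. Before clipping,
$$\hat U_i-U_i=(t_l-t_l')+\alpha(U_i)-\alpha(t_l').$$
The chosen $t_l$ is within $3h$ of $\Gamma(U_i)$, so $|U_i-t_l'|\le4h$. By (11), $|\hat U_i-U_i|\le C\delta_n$. The bound for $\hat V_i$ follows from step (i), since $Q$ is Lipschitz. ∎

### A.6 Proof of Theorem 6

**Part (i).** Take $P^\circ=P$. Let $\mathbb P_n$ and $\hat{\mathbb P}_n$ be the empirical measures of $(U_i,W_i)$ and $(\hat U_i,W_i)$. Consider sets of the form interval $\times\{w\}$. Uniformly over these sets, $\mathbb P_n$ is within $O_p(n^{-1/2})$ of its mean. It is also within $O_p(\delta_n)$ of $\hat{\mathbb P}_n$, because only ranks within $C\delta_n$ of an endpoint can be misclassified, and (11) bounds their number.

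Let $\phi=\mathbb 1(W=w,U\le t)$. Let $I_1,\dots,I_M$ be the bins, and let $\bar\phi(U)$ equal $\mathbb E[\phi\mid U\in I_j]$ on $I_j$. With probability tending to one no bin is empty, and then
$$\hat R_w(t)-R_w(t)=\sum_{j=1}^M\frac{\hat{\mathbb P}_n[(\phi-\bar\phi)\mathbb 1_{I_j}]}{M\,\hat{\mathbb P}_n(I_j)}.$$
Uniformly in $j$ and $t$, the numerators are $O_p(n^{-1/2})$ and the denominators are $1+O_p(Mn^{-1/2})$. The sum is therefore
$$\mathbb P_n(\phi-\bar\phi)+O_p(M\delta_n+M^2/n).$$

The functions $\bar\phi-\mathbb E[\phi\mid U]$ have mean zero and $L_2$ norm $O(M^{-1/2})$. They are uniformly bounded and have uniformly bounded variation, so they lie in a fixed Donsker class (van der Vaart, 1998, Example 19.11). Their empirical means are thus uniformly $o_p(n^{-1/2})$. We obtain, uniformly in $t$,
$$\hat R_w(t)-R_w(t)=\frac1n\sum_i\big(\mathbb 1(W_i=w)-r_w(U_i)\big)\mathbb 1(U_i\le t)+o_p(n^{-1/2}). \tag{14}$$
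Scaled by $\sqrt n$, the leading term converges to a Gaussian process with continuous paths.

Write $\tau^*=\Phi(Q,R)$ with $R=(R_0,R_1)$, using $y_w=sQ(u_w)$ for revenue and $y_w=\int_{u_w}^1(1-H_w)\,dQ$ for surplus. By Theorem 5, $\hat\tau=\Phi(Q,\hat R)+O_p(n^{-2/3})$.

The quantile $u_w$ is Hadamard differentiable in $H_w$, tangentially to continuous functions, with derivative $-\dot H_w(u_w)/H_w'(u_w)$ (van der Vaart, 1998, Lemma 21.3). By the chain rule, the derivative of $y_w$ is
$$-\frac{s\dot H_w(u_w)}{f_w(p_w)}\quad\text{for revenue},\qquad \frac{s\dot H_w(u_w)}{f_w(p_w)}-\int_{u_w}^1\dot H_w\,dQ\quad\text{for surplus},$$
where $\dot H_w=(\dot R_w-H_w\dot R_w(1))/R_w(1)$. If $\dot R_w$ comes from a signed measure with no atom at $u_w$, each expression equals $\int q_w(Q(u))\,d\dot R_w(u)/R_w(1)$ for its outcome.

The delta method (van der Vaart, 1998, Theorem 20.8) applied to (14) now gives
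$$\hat\tau-\tau^*=\frac1n\sum_i\tilde\psi_i+o_p(n^{-1/2}),\qquad \tilde\psi=\psi-\mathbb E[\psi\mid V]. \tag{15}$$
Since $\mathbb E\tilde\psi^2=\sigma_*^2$, asymptotic normality follows.

For regularity, first replace only $Q$ by $Q_n=Q+\eta/\sqrt n$. The law of $(U,W)$ is unchanged and Theorem 5 is uniform in $Q$, so (14) still holds. The map $\Phi$ is linear in its first argument, and $\Phi(\eta,\hat R)-\Phi(\eta,R)=o_p(1)$. Hence (15) holds with centering $\tau^*(Q_n,r)$ and the same function $\tilde\psi$ of $(U,W)$.

Next replace $r$ by $r+\chi/\sqrt n$. This is a contiguous change in the law of the $(U_i,W_i)$, with score
$$\dot\ell_\chi=\chi(U)\frac{W-r(U)}{r(U)(1-r(U))}.$$
By the derivative above, it moves the estimand by $n^{-1/2}\mathbb E[\psi\dot\ell_\chi]+o(n^{-1/2})$. Also $\mathbb E[\psi\dot\ell_\chi]=\mathbb E[\tilde\psi\dot\ell_\chi]$. By Le Cam's third lemma, the limit law of the estimator shifts by the same amount. This proves regularity.

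**Part (ii).** We have
$$\mathbb E[\psi\mid U=u]=H_1'(u)\,q_1(Q(u))-H_0'(u)\,q_0(Q(u)).$$
If $u_1\ne u_0$, the first term jumps at $u_1$ while the second is continuous there. So this function has positive variance.

**Part (iii).** Restrict attention to the sequences (4) with $\eta=0$. Along them $Q$ is fixed. Any estimator in a treatment-blind mechanism is then a function of $(U_i,W_i)_{i\le n}$ and independent noise, and this function does not depend on $\chi$. Appending the noise to the observations leaves the scores unchanged.

The scores $\dot\ell_\chi$ form a linear space with closure $\{a(U)(W-r(U)):a\in L_2[0,1]\}$. This closure contains $\tilde\psi$, because $W$ is binary and $\mathbb E[\tilde\psi\mid U]=0$. By part (i), $\tilde\psi$ represents the derivative of $\tau^*$. It is therefore the efficient influence function.

For a linear tangent space, the convolution theorem (van der Vaart, 1998, Theorem 25.20) states that the limit law of every regular estimator has $N(0,\mathbb E\tilde\psi^2)$ as a convolution factor. ∎

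### A.7 Proof of Proposition 7

Consider the auction in which everyone has treatment $w$. Its value quantile function $Q_w=Q\circ H_w^{-1}$ is Lipschitz. Let $U_i$ now denote ranks in this auction, and let $D_i$ indicate a win. Let $o(U_i)\in[0,\bar v]$ be a winner's outcome, which is her bid or her value minus her bid.

Put $\kappa=\mathbb E|Z-(1-s)|$, so that $\kappa\le n^{-1/2}+\mathbb E|K/n-s|$. Since $\Pr(D_i=1\mid U_i)=G(U_i)$,
$$\mathbb E|D_i-G(U_i)|=2\int G(1-G)\le2\kappa.$$
The terms $G(U_i)o(U_i)$ are bounded and i.i.d. Hence the average outcome is within $C(\kappa+n^{-1/2})$ of $\int Go$ in $L_1$.

By (3) and Fubini's theorem, $\int Go$ equals $\mathbb E[(1-Z)Q_w(Z)]$ for revenue and $\mathbb E\int_Z^1(Q_w(u)-Q_w(Z))\,du$ for surplus. Each is the mean of a Lipschitz function of $Z$ that equals $y_w$ at $1-s$. So $|\int Go-y_w|\le C\kappa$. ∎

## Appendix B: Information Bounds

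**Lemma 8. Information in bids.** *Suppose that (5) holds. Let $\eta$ be smooth and compactly supported in $(a_1,a_2)$, with $\|\eta\|_{C^2}\le\rho$ and $\int\eta\,d\xi=0$. Put*
$$A(u)=\frac1{\xi'(u)}\int_0^u\eta\,d\xi.$$
*The data distributions under $(Q^\circ\pm\eta,r^\circ)$ are within total variation distance $C\sqrt N\|A'\|_2$, where $C$ depends only on $\mathcal P,a_0,a_1,a_2,c_0$.*

*Proof.* For $\theta\in[-1,1]$, let $Q_\theta=Q^\circ+\theta\eta$. By (3), the bid function is $b_\theta=b_0+\theta A\xi'/\xi$. Since $A$ vanishes outside $I$, the support of bids does not depend on $\theta$.

By (5) and (6), the markup $D_\theta=Q_\theta-b_\theta$ satisfies $D_\theta\ge c$ and $|D_\theta'|\le C$ on $I$. Let $F_\theta=b_\theta^{-1}$ be the bid distribution. Differentiating $b_\theta(F_\theta(y))=y$ gives
$$\partial_\theta F_\theta(y)=-\gamma_\theta(F_\theta(y)),\qquad \gamma_\theta=\frac{\partial_\theta b_\theta}{b_\theta'}=\frac A{D_\theta}.$$

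The density of $(B,W)$ is $f_\theta(y,w)=\partial_yR_w(F_\theta(y))=r_w(F_\theta(y))F_\theta'(y)$. Its derivative in $\theta$ is $-(r_w\gamma_\theta)'(F_\theta(y))F_\theta'(y)$. Changing variables to ranks, the Fisher information is
$$\sum_w\int_I\frac{[(r_w\gamma_\theta)']^2}{r_w}\,du\le C\big(\|A\|_2^2+\|A'\|_2^2\big)\le C\|A'\|_2^2,$$
where the last step uses $A(a_1)=0$.

Integrating $\partial_\theta\sqrt{f_\theta}$ over $\theta$ gives $\|\sqrt{f_1}-\sqrt{f_{-1}}\|_2\le C\|A'\|_2$. Squared Hellinger distance is subadditive over the $N$ independent observations, and Hellinger distance bounds total variation. Realized supplies are independent of the observations and have a known law, so they add nothing. ∎

**Lemma 9. Steep winning probabilities.** *Suppose that $\Psi^\circ$ is not the zero measure on $(a,1)$. There are $a<a_0<a_1<a_2<1$ such that, for each $c_0>0$, there are $m_0$ and $c>0$ with the following property.*

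*If (5) holds and $c_0m\le\Lambda\le m/c_0$ on $I$ for some $m\ge m_0$, then there are $P_\pm\in\mathcal P$ whose data distributions are within total variation distance $1/2$, with $\tau^*(P_\pm)=\tau^*(P^\circ)\pm\Delta$ and*
$$\Delta\ge c\min\Big\{1,\ \frac{N^{-1/2}}{m^{-1}+m^{-2}\|\Lambda'\|_{L_2(I)}}\Big\}.$$

*Proof.* Choose a smooth $\eta_1$, compactly supported in $(a,1)$, with $\int\eta_1\,d\Psi^\circ=1$. Choose a smooth $\eta_0\ge0$ with integral one, compactly supported in $(a,1)$ and strictly to the left of the support of $\eta_1$. Choose $a_0,a_1,a_2$ so that $(a_1,a_2)$ contains both supports.

For $u<t$ in $I$, the bound on $\Lambda$ gives
$$\xi'(t)/\xi'(u)\le\exp\big(-c_0m(t-u)\big). \tag{16}$$
Thus $\omega=\int\eta_1\,d\xi\big/\int\eta_0\,d\xi$ is $O(\exp(-cm))$. For $m\ge m_0$, the function $\eta=\eta_1-\omega\eta_0$ satisfies
$$\int\eta\,d\xi=0,\qquad \|\eta\|_{C^2}\le C,\qquad \int\eta\,d\Psi^\circ\ge\tfrac12.$$

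Define $A$ as in Lemma 8. Then $A'=\eta+\Lambda A$ and $A(u)=-\xi'(u)^{-1}\int_u^{a_2}\eta\xi'$. Writing $\xi'=-\xi''/\Lambda$ inside this integral and integrating by parts, the term $\eta$ cancels:
$$A'(u)=-\Lambda(u)\int_u^{a_2}\Big(\frac\eta\Lambda\Big)'(t)\,\frac{\xi'(t)}{\xi'(u)}\,dt.$$
By (16) and Young's convolution inequality,
$$\|A'\|_2\le c_0^{-2}\,\|(\eta/\Lambda)'\|_{L_2(I)}\le C\big(m^{-1}+m^{-2}\|\Lambda'\|_{L_2(I)}\big).$$

Let $\theta$ be a small constant times the minimum in the statement, and take $P_\pm=(Q^\circ\pm\theta\eta,r^\circ)$. These populations lie in $\mathcal P$, and Lemma 8 bounds their total variation distance by $1/2$. By (1), $\Delta=\theta\int\eta\,d\Psi^\circ\ge\theta/2$. ∎
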